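# Influencers and Communities from Logarithmically Many Posts: Sharp Thresholds for SONIC Networks with Strong Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SONIC model of Chen, Härdle and Klochkov, $N$ users form communities that respond to a few influencers. In each of $T$ periods a user's opinion is seen with probability $p$, and the known guarantees have effective sample size $Tp^2$. We show that when influence does not fade with $N$, the relevant quantity is the number of posts per user, $Tp$, and we find its exact critical value. We assume a fixed number of communities, each of size of order $N$, and a fixed number of geometrically mixing influencers. Given the past, users respond independently, with an arbitrary law that is common within each community. Let $Tp\sim a\log N$ and $Tp^2\to0$, with $Np$ constant or divergent. Then the communities can be recovered exactly if $aD>1$ and cannot if $aD<1$. The influencers can be identified if $aI>1$ and cannot if $aI<1$. Here $D$ and $I$ are divergences between laws of a post relative to the surrounding posts of the crowd. One polynomial-time procedure attains both thresholds, and the optimal error exponents below them, without knowing the model. In the Gaussian autoregression with $Np\to\infty$, the threshold for an influencer depends only on her leverage score. An example shows that conditional independence cannot be dropped.

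*JEL codes*: C14, C32, C38, C55

## 1 Introduction

The opinions of $N$ users of a social platform form a time series $Y_t\in\mathbb R^N$, $t=1,\dots,T$. Who listens to whom is commonly described by the vector autoregression
$$Y_t=\Theta Y_{t-1}+W_t .\tag{1.1}$$
Chen, Härdle and Klochkov (2022), referred to as CHK below, make (1.1) tractable through their SONIC model. The rows of $\Theta$ take only $K$ values, which define the *communities*, and each row is supported on a few *influencers*. The model also recognizes that an opinion is seen only when its holder posts, which user $i$ does with probability $p_i$ in each period.

The estimator of CHK starts from reweighted second moments, as do those of Loh and Wainwright (2012) and Jalali and Willett (2018). A second moment requires two given users to post in the same or in adjacent periods, so the effective sample size is $Tp_{\min}^2$. Dalle and de Castro (2022) prove that this loss is unavoidable for general sparse autoregressions. See Ruwanpathirana, Tyagi and Wang (2026) for other structural constraints.

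Three problems remain for someone who wants to find the influencers and communities of a real platform.

- Most users post rarely, so $Tp^2$ is smaller than one. With $s$ influencers per community, the main theorem of CHK requires $Tp_{\min}^2\gtrsim (sN/K)\log N$.
- That theorem assumes $\|\Theta\|_{\rm op}<1$. This forces the coefficients of a community with $n$ members to be at most $n^{-1/2}$, and so excludes an influencer who has a visible effect on a large audience.
- It establishes that a good local optimum exists. It does not say that an algorithm finds it, or how much data is necessary.

We resolve these problems for networks with a fixed number of large communities and of influencers, in which the responses do not weaken as $N$ grows. We assume that users respond independently given the past, and identically in law within a community. The responses may be nonlinear and non-Gaussian.

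The main result is a pair of sharp thresholds for the number of posts per user. As an illustration, take (1.1) with independent $\mathcal N(0,\sigma^2)$ innovations, $p_i=p$, $Tp\sim a\log N$, $Tp^2\to0$ and $Np\to\infty$. The critical value of $a$ for recovering all communities and all influencers is
$$a^*=\max\left\{\frac1{1-(1+\Delta^2/4)^{-1/2}},\ \ \max_j\frac{2}{\log\{1/(1-h_j)\}}\right\}.\tag{1.2}$$
Here $\sigma^2\Delta^2$ is the smallest mean squared difference between the conditional means of two communities. The number $h_j$ is the *leverage* of influencer $j$, her diagonal entry in the projector onto the row space of $\Theta$. Above $a^*$ recovery is possible in polynomial time, and below $a^*$ it is impossible. This holds although any two given users, with probability tending to one, never post in the same or in adjacent periods.

The reason is that a post can be compared with a whole community. A follower's post is related to the crowd only through the influencers' previous opinions. An influencer's post also contains her own innovation, to which the crowd reacts in the next period. The two thresholds measure exactly how much these relations reveal. We obtain them even when the entire platform produces a bounded number of posts per period on average, so that no community's opinion is ever seen accurately.

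For fully observed series, latent groups are studied by Zhu and Pan (2020), Guðmundsson and Brownlees (2021) and Martin et al. (2026). Dominant units are studied by Chudik and Pesaran (2013) and Brownlees and Mesters (2021). Xiong and Pelger (2023) treat strong factors with missing entries, with rates that depend on how often pairs of units are observed together. We know of no earlier sharp threshold for influencers or communities in a partially observed autoregression.

Several of our tools come from other problems. The Chernoff–Hellinger form of $D$ and the plan of refining a rough clustering are taken from the stochastic block model (Abbe and Sandon, 2015; Yun and Proutière, 2016). Xu, Jog and Loh (2020) use discretization there to adapt to unknown weight laws, and Guédon and Vershynin (2016) use Grothendieck's inequality. Our influencer test is that of Hoeffding (1965), with the null laws learned from the population as in Li, Nitinawarat and Veeravalli (2014). One lower bound uses the change of measure from channel coding (Polyanskiy, Poor and Verdú, 2010). The difficulty specific to our problem is that all posts depend on a single hidden trajectory, and the users we search for are the ones who generate it.

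Section 2 motivates the regime. Section 3 gives the model, the procedure and the two main theorems. Section 4 treats the linear model, and Section 5 concludes. Section 6 proves the upper bounds. Appendix A proves the lower bounds, and Appendix B proves the results of Section 4.

## 2 Posting activity on StockTwits

The Apple sample of CHK has 449,761 messages from 26,521 users. That is about 17 messages per user, while $\log N\approx10$. To keep $p_{\min}$ large, their analysis retains 36 users. It finds two communities and six influencers, and the fitted model roughly halves the prediction error of $\Theta=0$.

Under $\|\Theta\|_{\rm op}<1$, the total predictable variance $\operatorname{Tr}(\Theta\Sigma\Theta^\top)$ is at most $K\|\Sigma\|_{\rm op}$, where $\Sigma=\operatorname{Var}(Y_t)$. When $\|\Sigma\|_{\rm op}$ is bounded, this is $O(K/N)$ per user. The figures above suggest a different regime, with few communities, few influencers, coefficients of order one and about $\log N$ posts per user. They serve only as motivation here, and we do not reanalyze the data.

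## 3 The model

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on the model but not on $N$. The point mass at $y$ is $\epsilon_y$, and $\nu(\varphi)=\int\varphi\,d\nu$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. For laws $P,P'$ with densities $f,f'$, put
$$\rho_u(P,P')=\int f^uf'^{\,1-u},\qquad 0<u<1 .$$

### 3.2 Influencers & communities

Fix integers $K\ge2$ and $s\ge1$, probability kernels $q_1,\dots,q_K$ from $\mathbb R^s$ to $\mathbb R$, and labels $\kappa_1,\dots,\kappa_s\in[K]$. None of these depends on $N$.

**Definition 3.1.** A network on $N$ users consists of labels $g:[N]\to[K]$ and distinct users $i_1,\dots,i_s$ with $g(i_j)=\kappa_j$. Put $X_t=(Y_{i_1t},\dots,Y_{i_st})$. Given the past, the opinions $Y_{1t},\dots,Y_{Nt}$ are independent, and
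$$Y_{it}\sim q_{g(i),t},\qquad\text{where } q_{k,t}=q_k(\cdot\mid X_{t-1}).$$
The users in $J=\{i_1,\dots,i_s\}$ are the *influencers*, the others are the *followers*, and the sets $C_k=g^{-1}(k)$ are the *communities*.

The SONIC autoregression with independent innovations corresponds to kernels that shift a fixed law by a linear function of $X_{t-1}$. In general $X$ is a Markov chain whose transition law does not depend on $N$. Given the whole path of $X$, the followers' opinions are independent over users and periods.

**Assumption 1.**

1. The chain $(X_t)_{t\in\mathbb Z}$ is stationary. The total variation distance $\beta(h)$ between the law of $(X_0,X_h)$ and the product of its marginals satisfies $\beta(h)\le Ce^{-ch}$.
2. For $k\ne l$, we have $\mathsf P(q_{k,0}\neq q_{l,0})>0$.

For estimated labels $\hat g:[N]\to[K]$, let $\operatorname{err}(\hat g)$ be the number of followers with a wrong label, minimized over renamings of the communities.

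### 3.3 Missing observations

As in CHK, the indicators $\delta_{it}\sim\mathrm{Be}(p_i)$ are independent of each other and of the opinions. For $t\le T$ we observe $\delta_{it}$, and we observe $Y_{it}$ when $\delta_{it}=1$. Such an observation is a *post*.

**Assumption 2.**

1. $|C_k|\ge cN$ for all $k$.
2. $c\log N\le Tp_i\le C\log N$ for all $i$, and $T\max_ip_i^2\to0$.
3. $\lambda_{k,N}:=\sum_{i\in C_k}p_i\to\lambda_k\in(0,\infty]$ for all $k$.

This allows horizons $\log^2N\ll T\lesssim N\log N$. The $\lambda_k$ are either all finite or all infinite.

The thresholds are expressed through an idealized record of what the communities say.

**Definition 3.2.** The *crowd record* $O=(O_{k,t})_{k\in[K],t\in\mathbb Z}$ is the following array of random measures on $\mathbb R$.

- If $\lambda_k<\infty$, then, given $X$, the $\lambda_kO_{k,t}$ are independent Poisson point processes with intensities $\lambda_kq_{k,t}$.
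- If $\lambda_k=\infty$, then $O_{k,t}=q_{k,t}$.

The *profile* $P_k$ of community $k$ is the law of $(O,Y)$, where $Y$ has conditional law $q_{k,0}$ given $(X,O)$. The profile $Q_j$ of influencer $j$ is the law of $(O,X_{j0})$. Set
$$D=\min_{k\ne l}\Big\{1-\inf_{0<u<1}\rho_u(P_k,P_l)\Big\},\qquad I_j=\min_k\mathrm{KL}(Q_j\|P_k),\qquad I=\min_jI_j .$$

We always have $0<D\le1$, by Lemma 6.1. The record $O$ includes the periods after the post. Without them, $Q_j$ and $P_{\kappa_j}$ would coincide.

### 3.4 The algorithm

The procedure uses only the data. If a step is undefined, it stops with an arbitrary output.

**Step 1: rough communities.** Put
$$\mu=(\log N)^{1/2},\qquad T_1=\lceil T/\mu\rceil,\qquad r=\lceil N\log N/T\rceil,\qquad \tau=\mu^{-1/20},$$
and $\mathsf k(y,y')=e^{-(y-y')^2}$.

1. Start from the $N\times N$ matrix $G=0$. In each period $t\le T_1$, place the posts independently and uniformly in $r$ boxes. For each box with exactly two posts, by users $i$ and $i'$, add $\mathsf k(Y_{it},Y_{i't})$ to $G_{ii'}$ and to $G_{i'i}$.
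2. Let $\hat H$ be the Frobenius projection of $(N/\mu)G$ onto $\{Z\succeq0:\max_iZ_{ii}\le\log\mu\}$.
3. Let $n_i$ be the number of posts of $i$ up to $T_1$, and put $\hat z_i=\mu\hat H_{i\cdot}/\{\sqrt N\max(n_i,1)\}$.
4. Call $i$ a *core user* if at least $\tau N$ of the points $\hat z_{i'}$ are within distance $\tau$ of $\hat z_i$. Join core users whose points are within $4\tau$. Take the $\hat K$ connected components as groups, and add the remaining users to the first group.

Denote the resulting labels by $\tilde g$, and put $\hat\lambda_k=T_1^{-1}\sum_{i:\tilde g(i)=k}n_i$.

**Step 2: a symbol for each post.** For $t>T_1$ let
$$\hat O_{k,t}=\hat\lambda_k^{-1}\sum_{i:\tilde g(i)=k}\delta_{it}\,\epsilon_{Y_{it}} ,$$
and let $\hat O^{(i)}$ be the same array with user $i$ left out of the sum.

Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $\cos(\omega y)$ and $\sin(\omega y)$ with $\omega$ rational. Draw one number $\xi$ uniformly from $[0,1]$. At level $\ell$, cut the real line into cells at the points $\xi+2^{-\ell}z$, for integers $|z|\le\ell2^\ell$. The *symbol* $\sigma_\ell(O,y)$ lists the cells that contain
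$$y\qquad\text{and}\qquad O_{k,h}(\varphi_v),\quad k\le\hat K,\ |h|\le\ell,\ v\le\ell .$$
A symbol determines the symbols of all lower levels. Let $L$ be the largest level at which the number $A$ of possible symbols is at most $\log\log N$.

Put $\mathcal T=\{T_1+L+1,\dots,T-L\}$. A post by user $i$ at time $t\in\mathcal T$ receives the symbol $\sigma_L(\hat O^{(i)}_{\cdot,t+\cdot},Y_{it})$. Let $M_i$ be the number of her posts in $\mathcal T$, and let $F_i$ be the empirical distribution of their symbols. If $M_i=0$, take $F_i$ uniform.

**Step 3: scores.** With $\eta=(\log N)^{-1/20}$, define
$$\hat P_k=(1-\eta)\operatorname*{average}_{i:\tilde g(i)=k}F_i+\frac\eta A,\qquad S_{ik}=M_i\,\mathrm{KL}(F_i\|\hat P_k),\qquad S_i=\min_kS_{ik}.$$
Output
$$\hat J=\{i:S_i>(1+\sqrt\eta)\log N\},\qquad \hat g(i)=\arg\min_kS_{ik}\quad\text{for }i\notin\hat J .$$

A superscript $\ell$ will denote the induced law of the level-$\ell$ symbol. A further superscript $\circ$ means that only $y$ and the coordinates with $h=0$ are kept. For $i\in\hat J$, output
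$$\hat g(i)=\arg\min_k\sum_{\ell\le L}2^{-\ell}\|F_i^{\ell\circ}-\hat P_k^{\ell\circ}\|_1 .\tag{3.1}$$

The projection in Step 1 is a convex program, and Frobenius accuracy one is enough. The procedure therefore runs in time polynomial in $N$ and $T$.

### 3.5 Sharp thresholds

**Theorem 3.3.** Let Assumptions 1 and 2 hold, and put
$$a=\liminf\min_{i\notin J}\frac{Tp_i}{\log N},\qquad a_j=\liminf\frac{Tp_{i_j}}{\log N}.$$
Fix $\varepsilon>0$. Then w.h.p. $\hat K=K$, $\hat J\subset J$, and the following statements hold.

1. $\operatorname{err}(\hat g)\le N^{1-aD+\varepsilon}$. If $aD>1$, every follower is classified correctly.
2. For each $j$, at most $N^{1-a_jI_j+\varepsilon}$ followers have a score $S_i\ge S_{i_j}$. If $a_jI_j>1$, then $i_j\in\hat J$ and $i_j$ is assigned to her own community.

Neither exponent can be improved.

**Theorem 3.4.** Let Assumption 1 hold. Let all $p_i$ equal $p$, with $Tp/\log N\to a\in(0,\infty)$ and $Tp^2\to0$. Suppose that either $Np=\lambda$ is a positive constant or $Np\to\lambda=\infty$. Choose $(i_1,\dots,i_s)$ uniformly at random, and give the other users independent labels with fixed probabilities $\alpha_k>0$. Compute $D$ and $I_j$ with $\lambda_k=\alpha_k\lambda$.

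The following statements hold for every $\varepsilon>0$ and every procedure, even one that knows the model and has unlimited computing time.

1. If $aD<1$, then $\operatorname{err}(\hat g)\ge N^{1-aD-\varepsilon}$ w.h.p.
2. If $aI_j<1$, then any data-dependent list of at most $N^{1-aI_j-\varepsilon}$ users misses $i_j$ w.h.p. In particular, $\mathsf P(\hat J=J)\to0$.

In the setting of Theorem 3.4, the critical number of posts per user for recovering both the communities and the influencers is therefore
$$Tp=\frac{\log N}{\min(D,I)} .$$

**Remark 3.1.** The procedure is not given $K$, $s$, the posting rates or the kernels. It still attains the exponents available to someone who knows them. The statement is asymptotic, however. The level $L$ grows extremely slowly, and we make no claim about performance at a given $N$.

## 4 The linear model

Let $B$ be a fixed $K\times s$ matrix with distinct rows $b_k^\top$ and no zero column. Consider (1.1) in the form
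$$Y_{it}=b_{g(i)}^\top X_{t-1}+W_{it}.\tag{4.1}$$

**Assumption 3.** The innovations are independent and centered. Each has a finite fourth moment and a density that depends only on the community. The $s\times s$ matrix with rows $b_{\kappa_j}^\top$ has spectral radius less than one, and the process is stationary.

That matrix has the same spectral radius as $\Theta$. The operator norm of $\Theta$ is of order $\sqrt N$.

**Theorem 4.1.** Let (4.1) satisfy Assumptions 2 and 3.

1. Assumption 1 holds and $I>0$, so both thresholds are finite.
2. Suppose that all innovations are $\mathcal N(0,\sigma^2)$ and that $\lambda_k=\infty$. Put $\Delta^2=\min_{k\neq l}\operatorname{Var}\{(b_k-b_l)^\top X_0\}/\sigma^2$. Let $h_j$ be the $j$th diagonal entry of the orthogonal projector onto the row space of $B$. Then
$$D=1-(1+\Delta^2/4)^{-1/2},\qquad I_j=\frac12\log\frac1{1-h_j}.$$
3. Suppose that $aD>1$ and $a_jI_j>1$ for all $j$, with Gaussian innovations or not. Then a polynomial-time estimator $\hat\Theta$ has the same support as $\Theta$ w.h.p., and
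$$\max_i\|\hat\Theta_{i\cdot}-\Theta_{i\cdot}\|=O_{\mathsf P}\{(Tp_{\min})^{-1/2}\}.$$

Part 2 gives (1.2). The threshold for an influencer does not change when $B$ is rescaled, as long as the process stays stable. What matters is how far the other influencers can mask her contribution. If $B$ has linearly independent columns, then $I=\infty$ and the communities are the bottleneck. If two communities react with opposite signs to the average of $s\ge2$ influencers, then $h_j=1/s$, and each influencer must post about $(2s-1)\log N$ times.

The independence of the innovations is essential. A single correlated follower brings back the sample size $Tp^2$.

**Proposition 4.2.** Let $p_i=p$. There are two stable Gaussian models (4.1), with $K=s=2$ and different sets of influencers, that have the following properties. Their innovation covariances have eigenvalues in $[1/4,2]$ and differ from the identity only in one $3\times3$ block. The laws of their data are within total variation distance $3Tp^2$.

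## 5 Conclusion

When a few users have a non-vanishing influence on large communities, and users respond independently, the network can be recovered from a logarithmic number of posts per user. No given pair of users has to be observed together. We have found the exact constants, and they are attained in polynomial time without knowledge of the response laws.

The results keep $K$ and $s$ fixed and require a common response law within each community. They do not cover the weak-influence scaling of CHK. The lower bounds are proved for equal posting rates. Sharp thresholds for a growing number of communities, for user-specific response laws and for $Np\to0$ are not addressed here.

## 6 Proof of the main result

This section proves Theorem 3.3. Write $p=\max_ip_i$. Assumption 2 gives
$$p_i\asymp p,\qquad T_1p\asymp\mu,\qquad r\asymp Np,\qquad T/\log^2N\to\infty .$$
We use three standard facts.

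**(F1)** (Freedman, 1975.) Suppose a martingale has increments bounded by $b$ in absolute value, and its conditional variances sum to at most $v$. Then it deviates from its mean by more than $z$ with probability at most $2\exp\{-z^2/(2v+2bz)\}$.

**(F2)** (Grothendieck's inequality.) If $Z\succeq0$ and $\max_iZ_{ii}\le b$, then $|\operatorname{Tr}(E^\top Z)|\le2b\|E\|_{\infty\to1}$, where $\|E\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^N}x^\top Ey$.

**(F3)** (See van Erven and Harremoës, 2014.) Passing to a smaller $\sigma$-field cannot increase $\mathrm{KL}$ or decrease $\rho_u$. Along increasing $\sigma$-fields, both converge to their values on the generated $\sigma$-field. On a finite set, $\rho_u$ is continuous and $\mathrm{KL}$ is lower semicontinuous.

The functions $\varphi_v$ separate finite measures. The symbols of all levels thus separate the points $(O,y)$ and generate the Borel $\sigma$-field, so (F3) applies as $\ell\to\infty$. For almost every $\xi$, none of the countably many variables $O_{k,0}(\varphi_v)$ has an atom at a cut point. We fix such a $\xi$.

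### 6.1 Preliminary lemmata

Write $\langle\nu,\nu'\rangle=\iint\mathsf k\,d\nu\,d\nu'$ and $\Gamma_{kl}=\mathsf E\langle q_{k,0},q_{l,0}\rangle$. The kernel $\mathsf k$ has a positive Fourier transform, so this is an inner product on finite signed measures. By Assumption 1,
$$\Gamma_{kk}-2\Gamma_{kl}+\Gamma_{ll}>0\qquad(k\ne l).\tag{6.1}$$
Let $P_k^\circ$ and $Q_j^\circ$ be the marginals of the profiles on $(O_{\cdot,0},y)$.

**Lemma 6.1.** We have $Q_j^\circ=P_{\kappa_j}^\circ$, and $P_k^\circ\ne P_l^\circ$ for $k\neq l$. In particular, $D>0$.

*Proof.* Given $X_{-1}$, the variable $X_{j0}$ has law $q_{\kappa_j,0}$ and is independent of $O_{\cdot,0}$. This proves the first claim.

Since $\mathsf E[O_{k,0}\mid X]=q_{k,0}$, the function $\langle\epsilon_y,O_{k,0}-O_{l,0}\rangle$ has mean $\Gamma_{kk}-\Gamma_{kl}$ under $P_k$ and mean $\Gamma_{kl}-\Gamma_{ll}$ under $P_l$. These means differ by (6.1). ∎

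**Lemma 6.2.** W.h.p. $\hat K=K$ and, after renaming the groups, $\tilde g(i)\ne g(i)$ for at most $2N\mu^{-1/6}$ users. Moreover, $\hat\lambda_k/\lambda_{k,N}\to1$ in probability.

*Proof.* Condition on $X$. The triples formed by $\delta_{it}$, $Y_{it}$ and the chosen box are then independent over $(i,t)$.

*The mean of $G$.* Put
$$\hat\Gamma_{kl}=\frac1{T_1}\sum_{t\le T_1}\langle q_{k,t},q_{l,t}\rangle,\qquad \omega^2=\frac{NT_1}{r\mu}\prod_{i=1}^N\Big(1-\frac{p_i}r\Big),\qquad w_i=\frac{\omega p_i}{1-p_i/r},$$
and $H_{ii'}=w_iw_{i'}\hat\Gamma_{g(i)g(i')}$. Then $p_i/r=O(1/N)$, $w_i\asymp1$ and $H\succeq0$. For large $N$, the matrix $H$ belongs to the set onto which we project.

In a given period, users $i\ne i'$ are alone together in a box with probability $p_ip_{i'}r^{-1}\prod_{v\ne i,i'}(1-p_v/r)$. Hence $(N/\mu)\mathsf E[G_{ii'}\mid X]=H_{ii'}$ for distinct followers. The other $O(N)$ entries of both matrices are bounded.

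*Concentration.* Fix $x,y\in\{\pm1\}^N$. Setting $\delta_{it}$ to zero changes $x^\top Gy$ by at most $2\delta_{it}$, and the new value does not depend on the triple with index $(i,t)$. The corresponding increment of the Doob martingale is therefore bounded by $4$ and has conditional variance at most $4p_i$. These variances sum to $O(N\mu)$.

By (F1), a deviation of $CN\sqrt\mu$ has probability at most $2e^{-2N}$ when $C$ is large. A union bound over the $4^N$ pairs $(x,y)$ shows that $E=(N/\mu)G-H$ satisfies $\|E\|_{\infty\to1}\le CN^2\mu^{-1/2}$ w.h.p. By the projection inequality and (F2), for large $N$,
$$\|\hat H-H\|_F^2\le\operatorname{Tr}\{E^\top(\hat H-H)\}\le4\log\mu\,\|E\|_{\infty\to1}\le N^2\mu^{-1/3}.$$

*Clustering.* Call $i$ *good* if
$$\|\hat H_{i\cdot}-H_{i\cdot}\|^2\le N\mu^{-1/6}\quad\text{and}\quad|n_i/(T_1p_i)-1|\le\mu^{-1/12}.$$
At most $N\mu^{-1/6}$ users violate the first condition. Each user violates the second with probability $O(\mu^{-5/6})$, by Chebyshev's inequality. So w.h.p. all but $2N\mu^{-1/6}$ users are good.

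A good user satisfies $\|\hat z_i-z_{g(i)}\|\le C\mu^{-1/12}$, where
$$z_k=\frac{\mu\omega}{T_1\sqrt N}\big(w_{i'}\hat\Gamma_{kg(i')}\big)_{i'\le N},\qquad \frac{\mu\omega}{T_1}\asymp1 .$$
The ergodic theorem gives $\hat\Gamma\to\Gamma$. Since $|C_k|\ge cN$, (6.1) shows that w.h.p. $\|z_k-z_l\|\ge c$ for $k\neq l$.

It follows that every good user is a core user. Every core user is within $\tau$ of a good user, hence within $2\tau$ of some $z_k$. Two core users are joined exactly when they are near the same $z_k$. There are thus $K$ components, and all good users are labelled correctly.

Finally, $\sum_{i\in C_k}n_i=(1+o_{\mathsf P}(1))T_1\lambda_{k,N}$, which is of order $N\mu$. Since $\sum_in_i^2=O_{\mathsf P}(N\mu^2)$, the Cauchy–Schwarz inequality shows that the mislabelled users have $o_{\mathsf P}(N\mu)$ posts up to $T_1$. This proves the claim on $\hat\lambda_k$. ∎

### 6.2 Proof of Theorem 3.3

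We work on the event in the first sentence of Lemma 6.2, which is determined by Step 1. On it, $L$ is deterministic, $L\to\infty$, $L\le A\le\log\log N$ and $|\mathcal T|\sim T$. Put $m_i=|\mathcal T|p_i$. By Chernoff's bound, w.h.p.
$$\text{every user has at most }C\log N\text{ posts.}\tag{6.2}$$

Let $\mathcal G_i$ be the $\sigma$-field generated by $X$, by everything used in Step 1, and by the data of all users other than $i$. The array $\hat O^{(i)}$ is $\mathcal G_i$-measurable. Given $\mathcal G_i$, the pairs $(\delta_{it},Y_{it})$, $t\in\mathcal T$, are independent. Define a law on symbols by
$$R_i=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathsf P\big\{\sigma_L(\hat O^{(i)}_{\cdot,t+\cdot},Y_{it})\in\cdot\mid\mathcal G_i\big\}.$$
In this formula $Y_{it}$ is integrated against $q_{g(i),t}$ if $i$ is a follower, and it equals $X_{jt}$ if $i=i_j$.

**Lemma 6.3.**

1. W.h.p., $\hat P_{g(i)}\ge(1-\eta)R_i$ pointwise for all followers $i$.
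2. For each fixed $\ell$, we have $\hat P_k^\ell\to P_k^\ell$ and $F_{i_j}^\ell\to Q_j^\ell$ in probability.

*Proof.* Given $\mathcal G_i$, the vector of symbol counts of user $i$ has mean $m_iR_i$. Each coordinate is a sum of independent indicators, so its variance is at most its mean. The expected $\ell_1$-distance of this vector from its mean is then at most $\sqrt{Am_i}$. Normalizing gives
$$\mathsf E\big[\|F_i-R_i\|_1\mid\mathcal G_i\big]\le2\sqrt{A/m_i}.\tag{6.3}$$

Next define
$$\bar R_k=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}q_{k,t}\{y:\sigma_L(\hat O_{\cdot,t+\cdot},y)\in\cdot\},\qquad \bar R_j^*=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\epsilon_{\sigma_L(\hat O_{\cdot,t+\cdot},X_{jt})}.$$
Leaving out one user affects only the terms within distance $L$ of her posts. On (6.2), therefore,
$$\max_{i\notin J}\|R_i-\bar R_{g(i)}\|_1+\max_j\|R_{i_j}-\bar R_j^*\|_1\le \frac{CL\log N}T\le\frac{CL}{\log N}.\tag{6.4}$$

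By (6.3) and Markov's inequality, $N^{-1}\sum_i\|F_i-R_i\|_1\le(\log N)^{-1/3}$ w.h.p. Together with (6.4) and Lemma 6.2, this shows that the average of $F_i$ over $\{i:\tilde g(i)=k\}$ is within $C(\log N)^{-1/12}$ of $\bar R_k$ in $\ell_1$. The same bound holds for its distance from $R_i$, for every follower $i\in C_k$. This error is smaller than $\eta/A$ for large $N$, which proves part 1.

For part 2, it remains to show that $\bar R_k^\ell\to P_k^\ell$ and $\bar R_j^{*\ell}\to Q_j^\ell$. Put
$$O^N_{k,t}=\lambda_{k,N}^{-1}\sum_{i\in C_k\setminus J}\delta_{it}\epsilon_{Y_{it}}.$$
The indicators after $T_1$ are independent of Step 1. In any such period, the mislabelled users and the influencers therefore make $o(\lambda_{k,N})$ posts in conditional expectation. Hence $\hat O_{k,t}(\varphi_v)-O^N_{k,t}(\varphi_v)\to0$ in probability, uniformly in $t>T_1$.

If $\lambda_k=\infty$, then $O^N_{k,t}(\varphi_v)-O_{k,t}(\varphi_v)\to0$ in probability, because the conditional variance given $X$ is at most $1/\lambda_{k,N}$.

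If $\lambda_k<\infty$, the number of posts in $O^N_{k,t}$ is independent of $X$ and converges in total variation to the Poisson law with mean $\lambda_k$. Couple it with such a Poisson variable, independently over $(k,t)$, and use the same values when the counts agree. This constructs a crowd record $O$ for which the same convergence holds.

There are no atoms at the cut points. So in both cases the level-$\ell$ cells of $\hat O_{\cdot,t+\cdot}$ and $O_{\cdot,t+\cdot}$ differ for a fraction $o_{\mathsf P}(1)$ of the periods. The process $(X,O)$ is stationary and ergodic, being a function of $X$ and an independent i.i.d. sequence. The ergodic theorem gives the two limits. ∎

The next lemma controls all followers at once. For a follower $i$, put
$$\Lambda_i=M_i\,\mathrm{KL}(F_i\|R_i)+\Big\{M_i\log\frac{M_i}{m_i}-M_i+m_i\Big\}.$$
The term in braces is nonnegative.

**Lemma 6.4.** W.h.p., $\max_{i\notin J}\Lambda_i\le\log N+(\log\log N)^3$. For fixed $x$ and $\varepsilon>0$, w.h.p. at most $N^{1-x+\varepsilon}$ followers have $\Lambda_i\ge x\log N$.

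*Proof.* Let $n_\sigma$ be the number of posts of $i$ with symbol $\sigma$. For any numbers $\theta_\sigma\ge0$, independence over $t$ and the inequality $1+z\le e^z$ give
$$\mathsf E\Big[\prod_\sigma\theta_\sigma^{n_\sigma}\Bigm|\mathcal G_i\Big]\le\exp\Big\{m_i\sum_\sigma R_i(\sigma)(\theta_\sigma-1)\Big\}.$$
Fix a possible value $(v_\sigma)$ of the count vector, and take $\theta_\sigma=v_\sigma/\{m_iR_i(\sigma)\}$ on the support of $R_i$. Markov's inequality bounds the conditional probability of this value by $e^{-\Lambda}$, where $\Lambda$ is the corresponding value of $\Lambda_i$.

There are at most $(C\log N+1)^A$ count vectors with $M_i\le C\log N$. Therefore
$$\mathsf P(\Lambda_i\ge z,\ M_i\le C\log N\mid\mathcal G_i)\le\exp\{-z+C(\log\log N)^2\}.$$
Both claims follow by summing over $i$ and using Markov's inequality and (6.2). ∎

We now complete the proof. By Lemma 6.3(1) and (6.2), w.h.p. all followers satisfy
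$$S_{i,g(i)}\le M_i\,\mathrm{KL}(F_i\|R_i)+C\eta\log N\le\Lambda_i+C\eta\log N .\tag{6.5}$$
By Lemma 6.4, the right side is smaller than $(1+\sqrt\eta)\log N$ for large $N$. Thus $\hat J\subset J$.

*Followers.* Fix $\varepsilon'\in(0,D)$ and $k\neq l$. By (F3), we can choose $u$ and $\ell$ such that $\rho_u(P_k^\ell,P_l^\ell)<1-D+\varepsilon'$. By (F3) and Lemma 6.3(2), w.h.p.
$$\hat\rho:=\rho_u(\hat P_k,\hat P_l)\le\rho_u(\hat P_k^\ell,\hat P_l^\ell)\le1-D+\varepsilon'.$$
If a follower $i\in C_k$ is assigned to $l$, then $S_{il}\le S_{ik}$. Jensen's inequality then gives
$$S_{ik}\ge uS_{ik}+(1-u)S_{il}\ge-M_i\log\hat\rho .$$
With the first inequality in (6.5), we obtain
$$\Lambda_i+C\eta\log N\ \ge\ M_i\log\frac{M_i}{m_i\hat\rho}-M_i+m_i\ \ge\ m_i(1-\hat\rho).$$
The last step minimizes over $M_i\ge0$. Every misclassified follower thus has $\Lambda_i\ge\{a(D-\varepsilon')-o(1)\}\log N$. Since $\varepsilon'$ is arbitrary, Lemma 6.4 gives statement 1.

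*Influencers.* We have $M_{i_j}/(Tp_{i_j})\to1$ in probability. For each fixed $\ell$ and large $N$,
$$S_{i_j}\ge M_{i_j}\min_k\mathrm{KL}(F_{i_j}^\ell\|\hat P_k^\ell).$$
By Lemma 6.3(2) and (F3), w.h.p. $S_{i_j}\ge x\log N$ for each fixed $x<a_jI_j$. The bound on her rank follows from (6.5) and Lemma 6.4. If $a_jI_j>1$, we can take $x>1$, and so $i_j\in\hat J$.

For $i=i_j$, the sum in (3.1) converges in probability to $\sum_\ell2^{-\ell}\|Q_j^{\ell\circ}-P_k^{\ell\circ}\|_1$. By Lemma 6.1 this limit vanishes exactly when $k=\kappa_j$. This proves statement 2. ∎

## A Proof of Theorem 3.4

The posts of different users are dependent through $X$. Revealing $X$ would remove the dependence, but it would also expose the influencers and change the constants. We reveal less: enough to make most posts of a small set of users independent, while leaving their conditional laws almost unchanged.

### A.1 Decoupling

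Put $m=Tp$ and fix $\gamma\in(0,1/3)$. Let $U$ be a set of at most $N^{1-\gamma}$ users, and condition on the roles of all users outside $U$. Call the followers outside $U$ the *crowd*. In both applications below, w.h.p. the crowd has $\alpha_kN+O(N^{1-\gamma})$ members in community $k$, and we assume this. We construct an *environment* $\mathcal E$ and a block length $\mathsf L$.

*Case $\lambda=\infty$.* Take $\mathcal E=O$ and $\mathsf L=1$. A period is *disturbed* for $i\in U$ if an influencer other than $i$ posts in it.

*Case $\lambda<\infty$.* Take $\mathsf L=\lceil N^{\gamma/2}\rceil$, and round $T$ up to a multiple of $\mathsf L$. This only adds data, and it changes $m$ by $o(1)$.

Independently for each $k$ and $t\in[T]$, couple maximally the binomial number of crowd posts from community $k$ with a Poisson variable of mean $\lambda_k$. If the counts agree, build $O_{k,t}$ from the values of these posts. Otherwise, and for $t\notin[T]$, build it from fresh values. Then $(X,O)$ has the law in Definition 3.2. Put
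$$\mathcal E=\big(O,\ (X_{n\mathsf L})_{n\in\mathbb Z}\big).$$
A period is *disturbed* for $i\in U$ if one of its count couplings fails, or if a user in $(U\cup J)\setminus\{i\}$ posts in it.

In both cases the *blocks* are the sets $\{n\mathsf L+1,\dots,(n+1)\mathsf L\}$. A user's *history* is the list of times and values of her posts. It is *regular* if it has at most $2m$ posts, all in distinct blocks. A user in $U$ is *clean* if her history is regular and no block in which she posts contains a period disturbed for her. Define
$$\nu_{k,t}=\mathsf E[q_{k,t}\mid\mathcal E],\qquad\nu^*_{j,t}=\mathsf P(X_{jt}\in\cdot\mid\mathcal E),$$
and define $\bar\nu_{k,t}$ and $\bar\nu_{j,t}^*$ in the same way with $O$ in place of $\mathcal E$.

**Lemma A.1.**

1. Condition on $\mathcal E$, on all posting indicators and on all roles. The values posted by clean users are then independent of each other and of all other posted values. Such a value at time $t$ has law $\nu_{k,t}$ for a follower in $C_k$, and law $\nu_{j,t}^*$ for influencer $j$.
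2. On an $\mathcal E$-measurable event of probability tending to one, the following holds. Given $\mathcal E$ and any regular set of posting times of $i\in U$, the probability that $i$ is not clean is $o(1)$, uniformly.

*Proof.* Suppose first that $\lambda=\infty$. Then $O_{\cdot,t+1}$ is a function of $X_t$, and the law of $X_{t+1}$ given the past is $\bigotimes_jO_{\kappa_j,t+1}$. So the sequence $\dots,O_{\cdot,t},X_t,O_{\cdot,t+1},X_{t+1},\dots$ is a Markov chain, and
$$\text{given }O,\text{ the }X_t\text{ are independent, and the law of }X_t\text{ depends only on }O_{\cdot,t},O_{\cdot,t+1}.\tag{A.1}$$
Given $O$, the followers' opinions are independent of each other and of $X$. This proves part 1. The probability in part 2 is at most $2msp=2sTp^2\to0$.

Now suppose that $\lambda<\infty$. Given the values $X_{n\mathsf L}$, the segments $(X_{n\mathsf L},\dots,X_{(n+1)\mathsf L})$ are independent. The posts and the part of $O$ in a block depend on $X$ only through the corresponding segment, and all counts are independent of $X$. The blocks therefore remain independent under the conditioning in part 1. In a block where a clean user posts, hers is the only posted value not recorded in $O$. The assignment of the recorded values to their authors within each community is uniformly random. This proves part 1.

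Since $T=O(N\log N)$, w.h.p. all Poisson counts in $[T]$ are at most $\log N$. For $x\le\log N$, the ratio of the binomial to the Poisson probability of $x$ is $1+O(N^{-\gamma}\log N)$. Given $\mathcal E$, each period is thus disturbed with probability $O(N^{-\gamma}\log N)$. The probability in part 2 is $O(m\mathsf LN^{-\gamma}\log N)=o(1)$. ∎

**Lemma A.2.** There is $\zeta>0$ such that, for all $k$ and $j$,
$$\frac1T\sum_{t\le T}\mathsf E\big(\|\nu_{k,t}-\bar\nu_{k,t}\|_{\rm TV}+\|\nu^*_{j,t}-\bar\nu^*_{j,t}\|_{\rm TV}\big)\le CN^{-\zeta}.$$

*Proof.* For $\lambda=\infty$ the left side is zero. Let $\lambda<\infty$. By stationarity it suffices to average over $t\in[\mathsf L]$. We discard the fraction $O(\mathsf L^{-1/2})$ of these times that lie within $\sqrt{\mathsf L}+2$ of an endpoint.

Call a period *silent* if $O$ has no point in it. Periods are silent with probability $e^{-\lambda}$, independently of each other and of $X$. Put $h=\lfloor\log\mathsf L/(4\lambda)\rfloor$. A given run of $h$ periods is silent with probability at least $\mathsf L^{-1/4}$. Except with probability $2\exp\{-\mathsf L^{1/4}/(2h)\}$, there are therefore silent runs $\{t'+1,\dots,t'+h\}$ and $\{t''+1,\dots,t''+h\}$ with
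$$0\le t',\qquad t'+h<t\le t'',\qquad t''+h\le\mathsf L .$$

Condition on all the counts of $O$, and suppose that such runs exist. Consider the three pieces $(X_n)_{n\le t'}$, $(X_n)_{t'+h\le n\le t''}$ and $(X_n)_{n\ge t''+h}$. Every point of $O$ is generated from one of these pieces, and we attach it to that piece. By the Markov property, the joint law of the middle piece and the pair of outer pieces is within $3\beta(h)$ of the product of their two laws.

We use an elementary fact. If the law of $((V,V'),V'')$ is within $\beta$ of the product of the laws of $(V,V')$ and $V''$, then
$$\mathsf E\|\mathsf P(V\in\cdot\mid V',V'')-\mathsf P(V\in\cdot\mid V')\|_{\rm TV}\le2\beta .$$
Indeed, the left side is the distance between the joint law and the law obtained by drawing $(V',V'')$ and then $V$ given $V'$. Both are within $\beta$ of the product law.

Take $V=(X_{t-1},X_t)$, and let $V'$ be the points attached to the middle piece. Let $V''$ be the remaining points, first alone and then together with $(X_{n\mathsf L})_n$. It follows that the conditional laws of $V$ given $O$ and given $\mathcal E$ are within $12\beta(h)$ of each other in expectation. By Assumption 1, $\beta(h)\le C\mathsf L^{-c}$, and the lemma follows. ∎

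### A.2 Communities

Let $k\ne l$ attain the minimum in $D$. Let $U$ consist of the first $\lfloor N^{1-\gamma}\rfloor$ followers with a label in $\{k,l\}$. Reveal $U$, the roles of all other users, and $\mathcal E$. The labels in $U$ are then independent, with probabilities proportional to $\alpha_k$ and $\alpha_l$.

Given $\mathcal E$, let $\mathbb P_k$ be the law of a history that has, independently for each $t\le T$, a post with probability $p$ and a value drawn from $\nu_{k,t}$. Define $\mathbb P_l$ likewise.

**Lemma A.3.** For each $\gamma'>0$, w.h.p.
$$\int_{\rm regular}\min(d\mathbb P_k,d\mathbb P_l)\ge\exp\{-m(D+\gamma')-C\sqrt m\}.$$

*Proof.* The empty history contributes $(1-p)^T=e^{-m-o(1)}$. We may therefore assume that $\rho:=1-D-\gamma'>0$.

For $b>0$ and $u\in[0,1]$, define
$$\rho_{u,b}(P,P')=\int_{ff'>0}f^uf'^{\,1-u}\min\{1,(b-|\log(f/f')|)_+\}.$$
The integrand, extended by zero, is positively homogeneous and Lipschitz in $(f,f')$. Hence $\rho_{u,b}$ is Lipschitz in $(P,P')$ for total variation, and it is also Lipschitz in $u$. Both constants depend only on $b$.

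As $b\to\infty$, $\rho_{u,b}(P_k,P_l)$ increases to a continuous function of $u\in[0,1]$ whose minimum is $1-D$. By Dini's theorem, we can fix $b$ with $\min_u\rho_{u,b}(P_k,P_l)>\rho$.

Consider the laws $\mathbf P_k=T^{-1}\sum_t\epsilon_t\otimes\nu_{k,t}$ and $\mathbf P_l=T^{-1}\sum_t\epsilon_t\otimes\nu_{l,t}$ on $[T]\times\mathbb R$. Lemma A.2 and the ergodic theorem give
$$\rho_{u,b}(\mathbf P_k,\mathbf P_l)=\frac1T\sum_t\rho_{u,b}(\bar\nu_{k,t},\bar\nu_{l,t})+o_{\mathsf P}(1)=\rho_{u,b}(P_k,P_l)+o_{\mathsf P}(1),$$
uniformly in $u$. Now let $f,f'$ be densities of $\mathbf P_k,\mathbf P_l$, and put $E=\{ff'>0,\ |\log(f/f')|\le b\}$. Then w.h.p.
$$\psi(u):=\log\int_Ef^uf'^{\,1-u}\ge\log\rho\qquad\text{for all }u\in[0,1].$$

Let $u$ minimize $\psi$ on $[0,1]$, and let $\mathbf W$ be the law with density $w=\mathbf 1_Ef^uf'^{\,1-u}e^{-\psi(u)}$. Under $\mathbf W$, the variables $\log(w/f)$ and $\log(w/f')$ are bounded by a constant in absolute value. Their means are $(u-1)\psi'(u)-\psi(u)$ and $u\psi'(u)-\psi(u)$. By the optimality of $u$, both means are at most $-\log\rho$.

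Draw $M=\lfloor m\rho\rfloor$ independent points from $\mathbf W$. Each time has $\mathbf W$-probability at most $C/T$, so two points share a block with probability $O(M^2\mathsf L/T)=o(1)$. By Chebyshev's inequality, with probability at least $1/2$ the blocks are distinct and both sums of log-ratios are at most $-M\log\rho+C\sqrt m$. Therefore
$$\int_{\text{distinct blocks}}\min(d\mathbf P_k^{\otimes M},d\mathbf P_l^{\otimes M})\ge\tfrac12\rho^Me^{-C\sqrt m}.$$

On histories with $M$ posts, $\mathbb P_k$ is obtained from $(1-p)^{T-M}(m^M/M!)\,\mathbf P_k^{\otimes M}$ by restricting to distinct times and forgetting the order. The same holds for $\mathbb P_l$. Stirling's formula gives $(m\rho)^M/M!\ge e^{m\rho}/(C\sqrt m)$, which completes the proof. ∎

By Lemma A.1(1), the labels of the clean users are independent given the data and the revealed information. The posterior of each is the one for testing $\mathbb P_k$ against $\mathbb P_l$ from her history. Let $e_i$ be the smaller of her two posterior probabilities.

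For users who are not clean, define $e_i$ by the same formula, after redrawing their posted values independently from $\nu_{g(i),t}$. Set $e_i=0$ if the history is not regular. Given $\mathcal E$, the variables $e_i$, $i\in U$, are then i.i.d. in $[0,1]$. By Lemma A.3 with $\gamma'=\gamma$, their conditional mean $\bar e$ satisfies, w.h.p.,
$$|U|\,\bar e\ge c\,|U|\int_{\rm regular}\min(d\mathbb P_k,d\mathbb P_l)\ge N^{1-\gamma-a(D+\gamma)-o(1)}.$$
Since $aD<1$, this tends to infinity when $\gamma$ is small.

By Chebyshev's inequality, $\sum_{i\in U}e_i=(1+o_{\mathsf P}(1))|U|\bar e$. By Lemma A.1(2), the users who are not clean contribute $o(|U|\bar e)$ in conditional expectation. So w.h.p. the sum of $e_i$ over clean users is at least $|U|\bar e/2$.

Fix an estimator and a renaming of its labels. Given the data and the revealed information, its errors on clean users are independent and have probabilities at least $e_i$. It therefore makes at least $|U|\bar e/4$ errors w.h.p. A union bound over the $K!$ renamings, with $\gamma$ small enough, proves statement 1. ∎

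### A.3 Influencers

Let $k$ attain the minimum in $I_j$, which is finite because $aI_j<1$. Reveal the set $V=(C_k\setminus J)\cup\{i_j\}$ and the roles of all users outside it. Then $i_j$ is uniform on $V$, and $|V|\ge\alpha_kN/2$ w.h.p.

For $i\in V$, let $\mathbb Q_i$ be the law of the data when $i_j=i$. Let $\mathbb Q_0$ be the law of the data when all users in $V$ are followers in $C_k$, and the role of influencer $j$ is played by an outsider who never posts. We claim that, uniformly over $i\in V$ and over events $E$,
$$\mathbb Q_i(E)\le e^{m(I_j+3\gamma)}\,\mathbb Q_0(E)+o(1).\tag{A.2}$$

Apply the construction of Section A.1 with $U=\{i\}$, under each of the two laws. Everything except the values posted by $i$ has the same distribution under both. If $i$ is clean, her values are conditionally independent, with laws $\nu_{j,t}^*$ under $\mathbb Q_i$ and $\nu_{k,t}$ under $\mathbb Q_0$. Her history is regular w.h.p., since $T\mathsf Lp^2\to0$, and so she is clean w.h.p.

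Let $f_t^*,f_t,\bar f_t^*,\bar f_t$ be densities of $\nu_{j,t}^*,\nu_{k,t},\bar\nu_{j,t}^*,\bar\nu_{k,t}$ with respect to the sum of these four laws. Put
$$\chi_t=\log\frac{f_t^*}{f_t}(X_{jt}),\qquad\bar\chi_t=\log\frac{\bar f_t^*}{\bar f_t}(X_{jt}).$$
When $i$ is influencer $j$ and is clean, the log-likelihood ratio is $\sum_t\delta_{it}\chi_t$. To prove (A.2), it is enough to show that w.h.p. in that model
$$\sum_t\delta_{it}\chi_t\le m(I_j+3\gamma).\tag{A.3}$$

The profiles $Q_j$ and $P_k$ have the same marginal on $O$. So $(\bar\chi_t)$ is stationary, ergodic and integrable, with mean $I_j$. It is independent of $(\delta_{it})_t$. We deduce that
$$\frac1m\sum_t\delta_{it}\bar\chi_t\to I_j\quad\text{in probability.}\tag{A.4}$$
Indeed, for a bounded truncation of $\bar\chi_t$, the conditional variance of the left side is $O(1/m)$ and its conditional mean converges by the ergodic theorem. The truncation error is small in $L^1$, uniformly in $N$.

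It remains to compare $\chi_t$ with $\bar\chi_t$. If $\chi_t>\bar\chi_t+2\gamma$, then one of the following holds at the point $X_{jt}$:

- $f_t^*>e^\gamma\bar f_t^*$;
- $\bar\chi_t>\frac\zeta2\log N$;
- $f_t<e^{-\gamma}\bar f_t$ and $f_t^*\le e^\gamma N^{\zeta/2}\bar f_t$.

Given $\mathcal E$, the variable $X_{jt}$ has density $f_t^*$. The first event thus has conditional probability at most $C\|\nu_{j,t}^*-\bar\nu_{j,t}^*\|_{\rm TV}$. The third has conditional probability at most $CN^{\zeta/2}\|\nu_{k,t}-\bar\nu_{k,t}\|_{\rm TV}$. The second has probability $o(1/\log N)$, because $\bar\chi_0$ is integrable. By Lemma A.2,
$$\mathsf P(\chi_t>\bar\chi_t+2\gamma\text{ at some post of }i)\le m\{CN^{-\zeta/2}+o(1/\log N)\}\to0 .$$
Together with (A.4), this proves (A.3), and hence (A.2).

Let $\mathcal L$ be a data-dependent list of at most $N^{1-aI_j-\varepsilon}$ users. Then $\sum_{i\in V}\mathbb Q_0(i\in\mathcal L)\le N^{1-aI_j-\varepsilon}$, and (A.2) gives
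$$\frac1{|V|}\sum_{i\in V}\mathbb Q_i(i\in\mathcal L)\le N^{3a\gamma-\varepsilon+o(1)}+o(1).$$
This tends to zero when $3a\gamma<\varepsilon$. For small $\varepsilon$ the bound applies to lists of $s$ users, so $\mathsf P(\hat J=J)\to0$. This proves statement 2. ∎

## B Proof of Theorem 4.1 and Proposition 4.2

Write $f_t=BX_{t-1}$, so that $f_{kt}$ is the conditional mean of community $k$. Let $\sigma_k^2>0$ be its innovation variance, and put $\Sigma_X=\operatorname{Var}(X_0)$.

*Proof of Theorem 4.1(1).* A stable stationary vector autoregression whose i.i.d. innovations have a density and finite variance is geometrically $\beta$-mixing (Mokkadem, 1988). Since $X_0$ has a density and the rows of $B$ are distinct, $q_{k,0}$ and $q_{l,0}$ have different means almost surely. So Assumption 1 holds.

By Lemma 6.1, $Q_j\ne P_k$ for $k\ne\kappa_j$. For the remaining case, choose $l$ with $B_{lj}\ne0$. The means of $y\int y'\,O_{l,1}(dy')$ under $Q_j$ and $P_{\kappa_j}$ differ by
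$$\mathsf E[(X_{j0}-f_{\kappa_j0})f_{l1}]=B_{lj}\sigma^2_{\kappa_j}\ne0 .$$
Hence $I_j>0$.

*Proof of Theorem 4.1(2).* Here $O$ carries the same information as $(f_t)_{t\in\mathbb Z}$. Put $\Delta_{kl}^2=\mathsf E(f_{k0}-f_{l0})^2/\sigma^2$. Then
$$\rho_u(P_k,P_l)=\mathsf E\exp\Big\{-\frac{u(1-u)(f_{k0}-f_{l0})^2}{2\sigma^2}\Big\}=\{1+u(1-u)\Delta_{kl}^2\}^{-1/2}.$$
The minimum is at $u=1/2$, which gives the formula for $D$.

Let $W\in\mathbb R^s$ be the vector of the influencers' innovations at time $0$, and let $\Pi$ be the projector onto the row space of $B$. By (A.1), conditioning $X_0$ on $O$ is the same as conditioning on $(f_0,f_1)$, or equivalently on $(f_0,\Pi W)$. So the conditional law of $X_{j0}$ is
$$\mathcal N\big(f_{\kappa_j0}+(\Pi W)_j,\ \sigma^2(1-h_j)\big).$$
If $h_j=1$, this is a point mass and $I_j=\infty$. Otherwise, $(\Pi W)_j$ is independent of $f_0$ and has variance $\sigma^2h_j$, so
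$$\mathrm{KL}(Q_j\|P_k)=\frac12\Big\{\log\frac1{1-h_j}+(1-h_j)-1+h_j+\Delta_{\kappa_jk}^2\Big\}=\frac12\log\frac1{1-h_j}+\frac{\Delta^2_{\kappa_jk}}2 .$$
The minimum is attained at $k=\kappa_j$.

*Proof of Theorem 4.1(3).* By Theorem 3.3, we may take $J$ and the communities as known. Two influencers are w.h.p. never seen together, but followers can stand in for them. We estimate

- $(\Sigma_X)_{jj}$ by the average squared post of the followers in $C_{\kappa_j}$;
- $(\Sigma_X)_{jj'}$, for $j\ne j'$, by the average of $Y_{it}Y_{i't}$ over all same-period pairs of posts by distinct followers $i\in C_{\kappa_j}$ and $i'\in C_{\kappa_{j'}}$;
- $(B\Sigma_X)_{kj}$ by the average of $X_{jt}Y_{i,t+1}$ over all pairs formed by a post of $i_j$ and a next-period post of a follower $i\in C_k$.

Each average is a sum divided by its number of terms. Divide both by the expected number of terms. Given $X$, the three normalized sums have means equal to the time averages of
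$$f_{\kappa_jt}^2+\sigma_{\kappa_j}^2,\qquad f_{\kappa_jt}f_{\kappa_{j'}t},\qquad X_{jt}f_{k,t+1}.$$
Because the innovations are independent, these variables have the three targets as their expectations. Their time averages are sample second moments of a stable autoregression with finite fourth moments, so they have error $O_{\mathsf P}(T^{-1/2})$.

Given $X$, each sum consists of independent contributions from the different $t$. Put $\lambda_N=Np_{\min}\ge c$. The second moments of the contributions are $O(\lambda_N^2)$, $O(\lambda_N^4)$ and $O(p_{\min}\lambda_N^2)$. The normalizations are of order $T\lambda_N$, $T\lambda_N^2$ and $Tp_{\min}\lambda_N$. The expected conditional variances of the normalized sums are therefore $O\{1/(Tp_{\min})\}$. The same bounds apply to the normalized numbers of terms, which have mean one.

Thus $\Sigma_X$ and $B\Sigma_X$ are estimated with error $O_{\mathsf P}\{(Tp_{\min})^{-1/2}\}$. Since $\Sigma_X$ is fixed and invertible, so is $B$. Set to zero the estimated entries of $B$ whose absolute value is below $(\log N)^{-1/4}$. W.h.p. this removes exactly the true zeros. The estimate of $B$, the labels and $J$ then define $\hat\Theta$. ∎

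*Proof of Proposition 4.2.* Let users $1,2,3$ belong to community $1$, and take $J=\{1,2\}$, $b_1=(1/4,1/4)^\top$ and $b_2=-b_1$. Let the innovation vectors be i.i.d. Gaussian with unit variances, and uncorrelated across users except that
$$\operatorname{Cov}(W_{3t},W_{1t})=\operatorname{Cov}(W_{3t},W_{2t})=1/2 .$$
The eigenvalues of their covariance are $1$ and $1\pm2^{-1/2}$. The second model is obtained by exchanging users $2$ and $3$, so its influencers are $\{1,3\}$.

In the first model, put $v_t=W_{1t}+W_{2t}$. Then $f_{1,t+1}=f_{1t}/2+v_t/4$. Given the path of $f$, the triples $(W_{1t},W_{2t},W_{3t})$ are independent over $t$ and independent of the other innovations. Each of their three coordinates has the same conditional law $\mathcal N(v_t/2,1/2)$.

The two models therefore give the same conditional law to the data whenever no two of the users $1,2,3$ post in the same period. The complementary event has probability at most $3Tp^2$. ∎
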